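\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\Nadv}{N_{\mathsf{adv}}}

\title{\bf Best of many worlds at every leaf:\\ The price of model selection with tree experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online binary prediction against context trees of unknown shape and depth. A learner who is told the tree pays about $\sqrt{N}$ for an adversarial leaf with $N$ visits and about $1/\gamma$ for a stochastic leaf with gap $\gamma$. We determine the price of not being told. One polynomial-time algorithm, with no parameters, is within a factor $\Oh(\sqrt{\ln\ln d})$ of this oracle in the adversarial case and within a factor $\Oh(\ln d)$ in the stochastic case, for every tree of depth $d$. Both factors are optimal, even against complete trees. The algorithm handles mixtures of the two kinds of leaves and keeps the global minimax rates. For a stochastic model of order $d$, its regret is, up to a constant, the oracle rate plus $\ln d$ divided by the second smallest gap.
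\end{abstract}

\section{Introduction}

A tree expert of order $d$ predicts a binary response from $d$ of the $D$ bits of a context. An online learner who competes with such experts faces two unknowns: which order is appropriate, and whether the data is stochastic or adversarial. Muthukumar, Ray, Sahai and Bartlett~\cite{MRSB} showed that one algorithm can adapt to both. Its regret is $\Oh(2^d\sqrt T)$ on every sequence of length $T$, and $\Oh(4^d\,dD\ln D)$ on i.i.d.\ data of order $d$, with the dependence on the distribution suppressed. General algorithms for experts with a prior improve these rates to about $\sqrt{2^dT}$ and $2^d/\gamma_{(1)}$, where $\gamma_{(1)}$ is the smallest gap between the probabilities of the two responses.

The improved rates are minimax, but they charge every leaf of the tree as much as the hardest one. An oracle that knows the tree runs a separate learner in each leaf $s$. If $s$ has $N_s$ visits and gap $\gamma_s$, the oracle's regret is of order
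\[
\sum_s\sqrt{N_s}\quad\text{(adversarial)}\qquad\text{or}\qquad\sum_s\frac1{\gamma_s}\quad\text{(stochastic)}.
\]
When visits or gaps are uneven, these sums are smaller than the minimax rates by a factor that can be exponential in $d$. This paper determines how closely they can be approached without side information.

\paragraph{Our contributions}
We compete with all context trees, complete or not. Theorems~\ref{thm:main} and~\ref{thm:lower} make the following statement precise.

\medskip\noindent\textbf{Main theorem (informal):}
\textit{Against every tree of depth $d$, one algorithm has regret $\Oh(\sqrt{\ln\ln d}\sum_s\sqrt{N_s})$ on every sequence, and expected regret $\Oh(\ln d\sum_s1/\gamma_s)$ on stochastic data. No algorithm can improve the order of either factor. For the complete tree of order $d$, the stochastic regret is $\Oh(\sum_s1/\gamma_s+(\ln d)/\gamma_{(2)})$, where $\gamma_{(2)}$ is the second smallest gap.}
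\medskip

The bounds do not depend on $D$ and contain no logarithm or iterated logarithm of $T$. They allow adversarial contexts, and they hold when only some of the leaves are stochastic.

\paragraph{Related work}
Prediction against the prunings of a tree goes back to~\cite{WST,HS}. Table~\ref{tab:rates} lists the bound of~\cite{MRSB} and the bounds that follow from general-purpose algorithms. \alg{Squint}~\cite{KvE,KGvE} and \alg{AdaNormalHedge}~\cite{LS}, run with a prior on tree experts, give the global rates up to iterated logarithms. Coin betting~\cite{OP} avoids the iterated logarithm in the adversarial case. Placing sleeping experts at the nodes, as in~\cite{FSSW,LS,KCB,LGW}, gives leafwise bounds at a price polynomial in the depth. For complete trees there is also a simple composition that we count as known: run the oracle of each order, and aggregate with \alg{Squint}. Theorem~\ref{thm:main} implies all the rows of the table, and Section~\ref{sec:examples} gives instances where it is better than each earlier row by an unbounded factor.

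\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Trees & Adversarial & Stochastic\\
\midrule
\alg{ContextTreeAdaHedge}~\cite{MRSB} & complete & $2^d\sqrt T$ & $4^d dD/\gamma_{(1)}^2$ or more\\
Prior on tree experts & all & $\sqrt{|P|T}$ & $|P|/\gamma_{(1)}$\\
Sleeping experts at nodes & all & $B\sqrt d$ & $Sd$\\
\alg{Squint} over the oracles & complete & $B+\sqrt{T\ln d}$ & $S+(\ln d)/\gamma_{(1)}$\\
\midrule
Theorem~\ref{thm:main} & all & $B\sqrt{\ln\ln d}$ & $S\ln d$\\
Theorem~\ref{thm:main} & complete & $B\sqrt{\ln\ln d}$ & $S+(\ln d)/\gamma_{(2)}$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for a tree of depth $d$ with $|P|$ leaves, where $B=\sum_s\sqrt{N_s}$ and $S=\sum_s1/\gamma_s$. Iterated logarithms are omitted from the earlier bounds.}\label{tab:rates}
\end{table}

The closest result in spirit is that of Pasteris, Hicks, Mavroudis and Herbster~\cite{PHMH}. They obtain the oracle's adversarial rate, up to a constant, for all partitions of \emph{time} into intervals. Theorem~\ref{thm:lower} shows that the analogous statement for context trees is false.

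Several of our tools are borrowed. Predictions are chosen by defensive forecasting~\cite{Vovk,CV}, using the inequality behind \alg{Prod}~\cite{CMS}. Online chaining appears in~\cite{CL,GG}, and chaining across samples of different sizes in~\cite{Alon,LiS}. Linking each point to its nearest predecessor is used in~\cite{PHM}. Our passage to stochastic rates is a leafwise form of the self-bounding argument of~\cite{GSE}. The lower bounds adapt the blockwise binary search of~\cite{BPS} and the tradeoff between delay and false alarms in change detection~\cite{Lorden}.

\section{Problem statement}

In round $t$ the learner sees a context $X_t\in\{0,1\}^D$, chooses $p_t\in[-1,1]$, and predicts $+1$ with probability $(1+p_t)/2$. The response $Y_t\in\{-1,+1\}$ is then revealed, and the expected $0$--$1$ loss is $(1-p_tY_t)/2$.

A \emph{node} is a binary string $s$ of length $|s|\le D$, identified with the set of contexts that begin with $s$. A \emph{tree} $P$ is a set of nodes, its \emph{leaves}, that partitions the contexts. Its depth is $\max_{s\in P}|s|$. The complete tree of order $d$ is $P_d=\{0,1\}^d$. Given $P$, we write $s_t$ for the leaf that contains $X_t$, and $N_s$ for the number of $t\le T$ with $s_t=s$. The regrets against a tree expert $f\in\{-1,+1\}^P$ and against the tree are
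\[
R_T(f):=\frac12\sum_{t=1}^TY_t(f_{s_t}-p_t),\qquad R_T(P):=\max_fR_T(f).
\]
Up to the ordering of coordinates, $R_{T,d}:=R_T(P_d)$ is the regret studied in~\cite{MRSB}. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\vee b$ for $\max\{a,b\}$.

\subsection{Adaptive regret minimization and \alg{ContextTreeChain}}

Along with $p_t$, our algorithm chooses a forecast $q_t$ of $Y_t$. The pair lies on the completed graph of the sign function,
\[
\mathcal C:=\{(q,p)\in[-1,1]^2: pq=|q|\},
\]
which is a path from $(-1,-1)$ to $(1,1)$. The algorithm has levels $k=0,1,\dots$, and level $k$ attends to rounds in which $|q_t|$ is at most about $2^{-k}$. Define
\[
\mu_{k,t}(q):=\Ind[k\le t]\,\min\{1,(2-2^k|q|)_+\},\qquad\mu_{\infty,t}:=0 .
\]
Round $t$ is a \emph{$k$-round} if $\mu_{k,t}(q_t)>0$. Each level summarizes the contexts of its rounds by a few landmarks.

\begin{definition}[Nets]\label{def:net}
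For $k\ge0$ and $\lambda\in\{1,2,\dots,\infty\}$, the net $\mathcal L(k,\lambda)$ is a list of contexts, called \emph{landmarks}, that is initially empty. Its \emph{capacity} is $n=\lambda4^k$. A \emph{visit} to a node is a $k$-round whose context lies in the node. A node is \emph{free} if it contains no landmark.

At the end of a $k$-round $t$ in which $X_t$ is not a landmark, let $v$ be the largest free node containing $X_t$. If $v$ has now had $n$ visits in total, descend from $v$ to depth $D$, always moving to the more visited child (child $0$ in a tie). Append the context reached to the net.
\end{definition}

The entry of a list \emph{nearest} to a context is the one sharing the longest prefix with it, with ties resolved in favor of the earliest entry. Let $\nu(\infty)=1/2$ and $\nu(i)=1/(2i(i+1))$ for $i\ge1$. Our prior is a random procedure that guesses which landmarks share a leaf.

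\begin{definition}[Critics]\label{def:critic}
A \emph{critic of level $k$} draws $\lambda,\lambda',\theta$ independently from $\nu$. It merges $\mathcal L(k,\lambda)$ and $\mathcal L(k+1,\lambda')$ into one list in order of creation, with level $k$ first in a tie and repeated contexts kept as separate entries. The \emph{parent} of an entry $z$ is the nearest earlier entry, and $b_z$ is the length of their common prefix. The first entry has no parent and has $b_z=-1$.

Entries are put into \emph{clusters} as they arrive. Each cluster is started by a \emph{head}, and the first entry is a head. A head draws a uniform sign $\sigma$ and $i,g\sim\nu$, independently, and its cluster gets the \emph{label} $(\sigma,k+i-1)$. An entry whose parent is not a head joins its parent's cluster. An entry $z$ whose parent $r$ is a head is either \emph{kept} in the cluster of $r$, or \emph{cut}, in which case it becomes a head. With $g$ the value drawn by $r$, the rule is as follows.
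\begin{enumerate}
\item If $\theta<\infty$, then $z$ is cut exactly when $b_z<\theta-1$.
\item If $\theta=\infty$ and $g<\infty$, then $z$ is cut exactly when $b_z<b_r+g$.
\item If $\theta=g=\infty$, then $z$ is cut if $r$ has already cut a child $z'$ with $b_{z'}\ge b_z$, and kept if $r$ has already kept a child $z'$ with $b_{z'}\le b_z$. Otherwise $z$ is cut with probability $(a+2)^{-2}$, where $a$ is the number of children that $r$ has kept so far.
\end{enumerate}
\end{definition}

Under each rule, the cut children of a head have smaller values of $b_z$ than its kept children. In particular, the two forced cases of rule 3 never conflict.

A critic bets on the forecast error $Y_t-q_t$. For a label $u=(\sigma,j)$ put
\begin{equation}\label{eq:phi}
\phi_{k,t}(u;q,p):=\frac{\sigma-p}{2}\,\mu_{k,t}(q)+\sigma\,\mu_{j\vee k,t}(q).
\end{equation}
Let $z_t$ and $z'_t$ be the landmarks nearest to $X_t$ in $\mathcal L(k,\lambda)$ and $\mathcal L(k+1,\lambda')$ at the start of round $t$. A cluster $c$ with label $u$ bets
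\[
h_{t,c}(q,p):=\phi_{k,t}(u;q,p)\,\Ind[z_t\in c]-\phi_{k+1,t}(u;q,p)\,\Ind[z'_t\in c],
\]
where an indicator is zero if its net is empty. The critic's bet is $h_t:=\sum_ch_{t,c}$. Its \emph{gain} and \emph{weight} after $T$ rounds are
\[
\Gamma_T:=\sum_{t=1}^T\Big[h_t(q_t,p_t)(Y_t-q_t)-2^{-k-1}\sum_ch_{t,c}(q_t,p_t)^2\Big],\qquad Z_T:=e^{\eta_k\Gamma_T},\qquad\eta_k:=2^{-k-4}.
\]
We write $\EE_k$ for the average over the random choices of a level-$k$ critic, with the history held fixed.

\begin{definition}
In round $t$, \alg{ContextTreeChain} forms the continuous function
\[
H_t(q,p):=\sum_{k\ge0}\frac{\EE_k[Z_{t-1}h_t(q,p)]}{\EE_k[Z_{t-1}]},
\]
in which the terms with $4^k\ge t$ vanish. It sets $(q_t,p_t)=(1,1)$ if $H_t(1,1)\ge0$. Failing that, it sets $(q_t,p_t)=(-1,-1)$ if $H_t(-1,-1)\le0$. Otherwise $(q_t,p_t)$ is the first zero of $H_t$ along $\mathcal C$.
\end{definition}

The pair $(q_t,p_t)$ is a deterministic function of the observed data. Appendix~\ref{sec:compute} shows how to compute it in time polynomial in $t$ and $D$.

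\subsection{Generative assumptions on the data}

We make assumptions one leaf at a time, and none on the contexts.

\begin{definition}\label{def:stoch}
A leaf $s$ is \emph{stochastic with gap $\gamma_s\in(0,1]$} if there is a sign $f^*_s$ such that, for all $t$,
\[
\EE[f^*_sY_t\mid X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t]\ge\gamma_s\quad\text{on the event }X_t\in s .
\]
For a fixed set $G\subseteq P$ of stochastic leaves, let
\[
S:=\sum_{s\in G}\frac1{\gamma_s},\qquad B:=\sum_{s\in P\setminus G}\sqrt{N_s},\qquad\Nadv:=\sum_{s\in P\setminus G}N_s .
\]
Let $\gamma_{(1)}\le\gamma_{(2)}$ be the two smallest gaps in $G$, counted with multiplicity, with $\gamma_{(i)}=\infty$ if $|G|<i$.
\end{definition}

The $d$th-order stochastic condition of~\cite{MRSB} with parameter $\beta^*$ is a special case, in which the data is i.i.d., $G=P=P_d$ and $\gamma_{(1)}=2\beta^*-1$.

\section{Main results}

An oracle that knows $P$ can run a best-of-both-worlds learner in each leaf, and its regret is of order $B+S$. Neither term can be improved (Proposition~\ref{prop:oracle} in Appendix~\ref{sec:lower}). Our main theorem compares \alg{ContextTreeChain} with this benchmark.

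\begin{theorem}\label{thm:main}
Let $P$ be a tree of depth $d$, let $G\subseteq P$ be a set of stochastic leaves, and let $\Lambda:=\ln(d+16)$. For $\delta\in(0,1)$, with probability at least $1-\delta$, \alg{ContextTreeChain} satisfies the following for all $T\ge1$.
\begin{enumerate}
\item (Leafwise rates.)
\begin{equation}\label{eq:main1}
R_T(P)\lesssim B\sqrt{\ln\Lambda}+S\Lambda+\frac{\ln(2/\delta)}{\gamma_{(1)}} .
\end{equation}
\item (Global rates.)
\begin{equation}\label{eq:main2}
R_T(P)\lesssim\sqrt{|P|\Nadv}+\frac{|P|+\ln(2/\delta)}{\gamma_{(1)}} .
\end{equation}
\item (Complete trees.) If $P=P_d$, then
\begin{equation}\label{eq:main3}
R_{T,d}\lesssim B+\sqrt{\Lambda\Nadv}+S+\frac{\Lambda}{\gamma_{(2)}}+\frac{\ln(2/\delta)}{\gamma_{(1)}} .
\end{equation}
\end{enumerate}
With $G=\emptyset$, the bounds hold on every sequence, for all trees and horizons at once.
\end{theorem}

In the two settings of~\cite{MRSB}, the theorem gives respectively
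\[
R_{T,d}\lesssim\min\Big\{\sqrt{2^dT},\ \sqrt{\ln\ln(d+16)}\sum_{s\in P_d}\sqrt{N_s}\Big\}
\quad\text{and}\quad
R_{T,d}\lesssim\sum_{s\in P_d}\frac1{\gamma_s}+\frac{\ln(d+16)}{\gamma_{(2)}}+\frac{\ln(2/\delta)}{\gamma_{(1)}} .
\]
The stochastic bound of~\cite{MRSB} also depends on $D$ and on the difference in risk between orders $d-1$ and $d$. Neither appears here.

The remaining dependence on depth is necessary, even for an algorithm that addresses only one of the two regimes and only complete trees.

\begin{theorem}\label{thm:lower}
There are constants $c_0>0$ and $D_0$ with the following property. Let $D\ge D_0$ and $0<\gamma_1\le\gamma_2\le1/2$, and let $T$ be sufficiently large in terms of these. Consider any algorithm.
\begin{enumerate}
\item There are a sequence and an order $d\le D$ with
\[
\sum_{s\in P_d}\sqrt{N_s}\le2\sqrt T\qquad\text{and}\qquad R_{T,d}\ge c_0\sqrt{T\ln\ln D}.
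\]
\item There are an i.i.d.\ source and an order $d\le D$ such that one leaf of $P_d$ has gap $\gamma_1$, at most one other has gap $\gamma_2$, the rest have gap $1$, and
\[
\EE R_{T,d}\ge c_0\Big(\frac1{\gamma_1}+\frac{\ln D}{\gamma_2}\Big).
\]
\end{enumerate}
\end{theorem}

Taking $\gamma_1=\gamma_2=2^{-D}$ gives $S\le3/\gamma_1$. Hence the best worst-case ratio of regret to the oracle rate, over trees of depth at most $D$, is
\[
\Theta\big(\sqrt{\ln\ln D}\big)\ \text{ on individual sequences},\qquad\Theta(\ln D)\ \text{ on stochastic data},
\]
and one algorithm attains both. Part 2 also shows that $\gamma_{(2)}$ is the right gap in~\eqref{eq:main3}.

\section{Proof sketch of Theorem~\ref{thm:main}}

The choice of $(q_t,p_t)$ prevents the critics from profiting in aggregate. At each level we follow the critic that clusters its landmarks according to $P$ and labels them according to $f$. The bets of these critics telescope, and the first term of~\eqref{eq:phi} makes their total gain essentially $R_T(f)$. Level $k$ costs $2^k$ per nat of prior, and $2^{-k}$ for each round in which the current leaf has no landmark yet.

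With capacity $\lambda4^k$, a leaf has at most $\min\{N_s,\lambda4^k\}$ such rounds. Descending toward the more visited child ensures that the number of leaves with landmarks is at most $2\sum_s\min\{N_s/(\lambda4^k),1\}$. So if the prior costs $\Oh(\lambda)$ nats per leaf with a landmark, the regret is of order
\[
\sum_s\sum_k2^{-k}\min\{N_s,\lambda4^k\}\lesssim\sqrt\lambda\sum_s\sqrt{N_s}.
\]
Guessing the depth of a leaf, as in rule 2, costs $\Oh(\Lambda)$ nats. This alone would give the factor $\sqrt{\ln d}$. To do better, we guess the depth only at levels with $N_s\ge\Lambda^24^k$, where the costs $2^k\Lambda$ sum to $\Oh(\sqrt{N_s})$. At the other levels the leaf has $\Oh(\Lambda^2)$ landmarks. Rule 3 then pays only $\Oh(\ln\Lambda)$ per cut, and each cut reveals a new leaf. Thus $\lambda\approx\ln\ln d$ suffices.

The second term of~\eqref{eq:phi} handles stochastic leaves. With $2^{-j}$ a small multiple of $\gamma_s$, it earns about $\gamma_s$ in each round in which the forecast on $s$ is still smaller than $2^{-j}$ in magnitude. If there are $M_s$ such rounds, levels above $j$ see at most $M_s$ visits to $s$. The leaf then costs a multiple of $\sqrt{M_s}$ at these levels and earns a multiple of $\gamma_sM_s$. The difference is bounded independently of $T$. Appendix~\ref{sec:proofs} gives the full proof.

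\section{Illustrations}\label{sec:examples}

We compare the bounds of Table~\ref{tab:rates} on two instances of order $d$.

First, let the $i$th most visited leaf have $\Oh(T/i^3)$ visits, with arbitrary responses. Then $B=\Theta(\sqrt T)$. The four earlier rows give $2^d\sqrt T$, $\sqrt{2^dT}$, $\sqrt{dT}$ and $\sqrt{T\ln d}$. Theorem~\ref{thm:main} gives $\sqrt{T\ln\ln d}$, and it does so for incomplete trees as well, where the fourth row is unavailable.

Second, let one leaf have gap $2^{-d}$ and all others gap $1/2$. Then $S=\Theta(2^d)$. The earlier rows give at least $16^d$, $4^d$, $d2^d$ and $2^d\ln d$. Theorem~\ref{thm:main} gives the oracle rate $\Oh(2^d)$.

\section{Discussion}

\paragraph{Summary of contributions}
Measured against an oracle that treats each leaf separately, online model selection with tree experts has a price of order $\sqrt{\ln\ln d}$ on individual sequences and $\ln d$ on stochastic data. Adapting to both regimes, to their mixtures, and to incomplete trees raises these prices by at most a constant factor.

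\paragraph{Future directions}
Our adversarial lower bound chooses contexts according to past responses. We do not know whether the price is constant for i.i.d.\ contexts with adversarial responses. We have not optimized the constants or the dependence on $\delta$. Finally, the cost of a round grows polynomially with $t$, and an implementation as fast as context tree weighting would be valuable.

\appendix

\section{Main proofs for \alg{ContextTreeChain}}\label{sec:proofs}

\subsection{Pathwise regret bound and adversarial result}

Throughout this subsection we fix a data sequence, a horizon $T\ge1$ and a tree $P$ of depth $d$. All probabilities refer to the critics. Let $N^k_s$ be the number of $k$-rounds $t\le T$ with $s_t=s$, and let $N^k:=\sum_sN^k_s$. These counts are nonincreasing in $k$ and vanish for $k>T$.

\subsubsection{The critics do not profit}

\begin{lemma}\label{lem:potential}
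$\sum_k\eta_k^{-1}\ln\EE_kZ_T\le0$.
\end{lemma}

\begin{proof}
For a label $u=(\sigma,j)$ we have $\sigma\phi_{k,t}(u;q,p)\in[0,2]$, so $|h_{t,c}|\le2$. At most two clusters bet in a round. Hence $|h_t|\le4$ and $h_t^2\le2\sum_ch_{t,c}^2$. The number $x=\eta_kh_t(Y_t-q_t)$ therefore satisfies
\[
|x|\le\tfrac12,\qquad x^2\le8\eta_k^2\sum_ch_{t,c}^2=\eta_k2^{-k-1}\sum_ch_{t,c}^2 .
\]
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we get $Z_t\le Z_{t-1}(1+x)$. Averaging and using $\ln(1+y)\le y$ gives
\[
\sum_k\frac1{\eta_k}\ln\frac{\EE_kZ_t}{\EE_kZ_{t-1}}\le H_t(q_t,p_t)(Y_t-q_t).
\]
The right side is at most zero in each of the three cases of the algorithm. Sum over $t$, using $Z_0=1$.
\end{proof}

\subsubsection{Properties of the nets}

A round $t$ is \emph{early} for $\mathcal L(k,\lambda)$ if it is a $k$-round and $s_t$ is free at its start.

\begin{lemma}\label{lem:net}
Let $n=\lambda4^k$ and $A=\sum_{s\in P}\min\{N^k_s,n\}$. After $T$ rounds, the net $\mathcal L(k,\lambda)$ has these properties.
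\begin{enumerate}
\item[(i)] At most $A$ rounds were early.
\item[(ii)] At most $2A/n$ leaves contain a landmark.
\item[(iii)] A leaf $s$ contains at most $1+2N^k_s/n$ landmarks.
\item[(iv)] If $\sum_{s\ne s^*}N^k_s<n/2$ for a leaf $s^*$, then all landmarks lie in $s^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $n=\infty$ is immediate. For finite $n$, every free node has fewer than $n$ visits between rounds. Indeed, the free nodes visited in a round lie inside the node $v$ of Definition~\ref{def:net}. If $v$ reaches $n$ visits, the maximal free nodes that replace it are the children not taken in the descent, and each has at most $n/2$ visits. So only the first $n$ visits to a leaf can be early, which proves (i).

When a landmark is created from $v$, charge to it the visits to $v$ made since $v$ became a maximal free node. There are at least $n/2$ of them. At the start of each, $v$ was the largest free node containing the context, so no round is charged twice.

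If the landmark is the first in its leaf $s$, then $s$ was free and $v\supseteq s$. Thus $v$ was a union of free leaves, and all the charged rounds were early. With (i), this proves (ii). Any later landmark in $s$ comes from a node $v\subset s$, so its charged rounds are visits to $s$. This proves (iii).

For (iv), suppose a landmark outside $s^*$ is created from $v$. If $v$ is disjoint from $s^*$, there were $n$ visits outside $s^*$. Otherwise $s^*$ lies inside a child not taken, and at least $n/2$ of the visits to $v$ were outside $s^*$. Both cases contradict the hypothesis.
\end{proof}

\subsubsection{The cost of selecting the right clusters}

Fix $k,\lambda,\lambda'$, and consider the merged list after round $T$. A clustering is \emph{correct} if two entries share a cluster exactly when they share a leaf of $P$. Let $\ell$ be minus the logarithm of the probability of a correct clustering, given $\lambda,\lambda'$. For an empty list, $\ell=0$. We will use
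\begin{equation}\label{eq:nu}
\ln\frac1{\nu(i)}\le2\ln(2i)\le2i\qquad(1\le i<\infty).
\end{equation}

\begin{lemma}\label{lem:code}
Suppose the merged list meets $m\ge1$ leaves. Then
\begin{enumerate}
\item[(i)] $\ell\lesssim m\ln\Lambda+\Lambda\,|\{s:N^k_s\ge\Lambda^24^k\}|$;
\item[(ii)] $\ell\lesssim|P|$;
\item[(iii)] $\ell\lesssim\Lambda$ if $P=P_d$;
\item[(iv)] $\ell\le\ln4$ if $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_s$ be the first entry in leaf $s$. A context shares a prefix of length at least $|s|$ with a member of $s$ exactly when it lies in $s$. This has three consequences: every later entry in $s$ has its parent in $s$; we have $b_{r_s}<|s|$; and a child $z$ of $r_s$ lies outside $s$ exactly when $b_z<|s|$. Also, all members of another leaf $s'$ share the same prefix with $r_s$. By the tie-breaking rule, the parent of $r_s$, if it has one, is therefore some $r_{s'}$.

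By induction along the list, the clustering is correct provided that each $r_s$ cuts exactly its children with $b_z<|s|$. The heads are then the entries $r_s$, and there are $m-1$ cuts.

The choice $\theta=d+1$ proves (iii), and $\theta=1$ proves (iv). For the other parts take $\theta=\infty$, at cost $\ln2$. The head $r_s$ acts correctly if it draws $g=g_s:=|s|-b_{r_s}\in\{1,\dots,d+1\}$.

For (ii), consider the $g_s$ prefixes of $r_s$ of lengths $b_{r_s}+1,\dots,|s|$. In each of these nodes the earliest entry is $r_s$, so different leaves give different nodes. The leaves and their ancestors number $2|P|-1$. Thus $\sum_sg_s\le2|P|$, and~\eqref{eq:nu} gives $\ell\le\ln2+4|P|$.

For (i), let $r_s$ draw $g_s$ if $N^k_s\ge\Lambda^24^k$, at cost at most $2\ln(2d+2)\lesssim\Lambda$. In the other leaves let it draw $g=\infty$, at cost $\ln2$. By Lemma~\ref{lem:net}(iii), such a leaf has at most $2+3\Lambda^2$ entries, so $a+2\le4\Lambda^2$ in rule 3. As long as the earlier decisions were correct, the forced decisions are correct too. Each unforced cut costs at most $2\ln(4\Lambda^2)$. Each value of $a$ occurs in at most one decision of $r_s$ to keep a child, so these decisions together have probability at least
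\[
\prod_{a\ge0}\big(1-(a+2)^{-2}\big)=\tfrac12 .
\]
Adding the costs of the $m$ heads and the $m-1$ cuts proves (i).
\end{proof}

\subsubsection{Chaining the levels}

Choose any sequence $\lambda_0,\lambda_1,\dots\in\{1,2,\dots,\infty\}$, and call $\mathcal L(k,\lambda_k)$ \emph{net $k$}. Let $m_k$ be the number of leaves that it meets, and let $\ell_k$ be the cost $\ell$ for $(k,\lambda_k,\lambda_{k+1})$. Put
\[
A_k:=\sum_{s\in P}\min\{N^k_s,\lambda_k4^k\},\qquad\Phi:=\sum_k\big(2^{-k}A_k+2^k\ell_k\big).
\]
If $\lambda_k\ge\lambda$ for all $k$, where $\lambda$ is finite, Lemma~\ref{lem:net}(ii) gives
\begin{equation}\label{eq:m}
\lambda\sum_k2^k(m_k+m_{k+1})\le3\sum_k2^{-k}A_k .
\end{equation}
Choose also $j_s\in\{0,1,\dots,\infty\}$ for each leaf. Let $J_s:=2^{j_s}$ if $j_s$ is finite and $J_s:=0$ otherwise, and let $a_t:=\mu_{j_{s_t},t}(q_t)$. All these choices belong to the analysis and may depend on the whole sequence.

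\begin{lemma}\label{lem:master}
For every $f\in\{-1,+1\}^P$,
\[
R_T(f)+\sum_{t=1}^Ta_t\big(f_{s_t}Y_t-3\cdot2^{-j_{s_t}}\big)\lesssim\Phi+\sum_sJ_s .
\]
\end{lemma}

\begin{proof}
If $N^k<\lambda_k4^k$, then net $k$ is empty and $A_k=N^k$. We may then replace $\lambda_k$ by $\infty$ without changing $\Phi$. Call level $k$ \emph{active} if $N^k\ge4^k$. Since $A_k\ge\min\{N^k,\lambda_k4^k\}$, we now have
\begin{equation}\label{eq:absorb}
2^k\lambda_k\le2^{-k}A_k\ \text{ if }\lambda_k<\infty,\qquad 2^k\le2^{-k}A_k\ \text{ if $k$ is active}.
\end{equation}
A critic of level $k$ is \emph{faithful} if it draws $(\lambda,\lambda')=(\lambda_k,\lambda_{k+1})$, clusters correctly, and gives the cluster in leaf $s$ the label $(f_s,j_s\vee k)$. Let $\pi_k$ be the probability of being faithful. All faithful critics of level $k$ have the same gain $\Gamma^k$. We bound $\sum_k\Gamma^k$ from both sides.

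\emph{Upper bound.} At an inactive level every critic has gain zero. At an active level, $\EE_kZ_T\ge\pi_ke^{\eta_k\Gamma^k}$. So Lemma~\ref{lem:potential} gives $\sum_k\Gamma^k\le16\sum_{k\text{ active}}2^k\ln(1/\pi_k)$. By~\eqref{eq:nu},
\[
\ln\frac1{\pi_k}\lesssim1+\sum_{\substack{i\in\{k,k+1\}\\\lambda_i<\infty}}\lambda_i+\ell_k+m_k+m_{k+1}+\sum_{s:j_s<\infty}(j_s-k)_+ .
\]
Using~\eqref{eq:absorb}, \eqref{eq:m} with $\lambda=1$, and $\sum_k2^k(j-k)_+\le2^{j+1}$, we obtain
\begin{equation}\label{eq:upper}
\sum_k\Gamma^k\lesssim\Phi+\sum_sJ_s .
\end{equation}

\emph{Lower bound.} Abbreviate $\mu_{k,t}(q_t)$ to $\mu_{k,t}$, and let $w_t:=(1-f_{s_t}p_t)/2\in[0,1]$. Put
\[
\phi^*_{k,t}:=\phi_{k,t}\big((f_{s_t},j_{s_t});q_t,p_t\big)=f_{s_t}\big(w_t\mu_{k,t}+\mu_{j_{s_t}\vee k,t}\big).
\]
Let $\psi_{k,t}:=\phi_{k,t}((f_s,j_s);q_t,p_t)$, where $s$ is the leaf of the landmark nearest to $X_t$ in net $k$ at the start of round $t$. Let $\psi_{k,t}:=0$ if the net is empty then. If $t$ is not early for net $k$, then either $\mu_{k,t}=0$, so that $\phi_{k,t}$ vanishes for all labels, or the nearest landmark lies in $s_t$. In both cases $\psi_{k,t}=\phi^*_{k,t}$.

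Replacing $j$ by $j\vee k$ changes neither $\phi_{k,t}$ nor $\phi_{k+1,t}$. The faithful critic of level $k$ therefore bets $\psi_{k,t}-\psi_{k+1,t}$, and these bets sum over $k$ to $\psi_{0,t}$. By Lemma~\ref{lem:net}(i),
\[
\sum_t\psi_{0,t}(Y_t-q_t)\ge\sum_tf_{s_t}(w_t+a_t)(Y_t-q_t)-8A_0 .
\]
We have $\sum_tf_{s_t}w_tY_t=R_T(f)$. Since $(q_t,p_t)\in\mathcal C$, we have $f_{s_t}w_tq_t=-w_t|q_t|$. By Fact~\ref{f:ramp}, $a_t|q_t|\le2\cdot2^{-j_{s_t}}a_t$. So the linear terms of the gains total at least
\begin{equation}\label{eq:linear}
R_T(f)+\sum_tw_t|q_t|+\sum_ta_t\big(f_{s_t}Y_t-2\cdot2^{-j_{s_t}}\big)-8A_0 .
\end{equation}

Now consider the quadratic term $2^{-k-1}\sum_ch_{t,c}^2$ at level $k$. It is always at most $4\cdot2^{-k}$, and at most $A_k+A_{k+1}$ rounds are early for net $k$ or net $k+1$. In any other round only the cluster in $s_t$ can bet, and the term equals
\[
2^{-k-1}(\phi^*_{k,t}-\phi^*_{k+1,t})^2\le2^{-k}|\phi^*_{k,t}-\phi^*_{k+1,t}|=2^{-k}(\mu_{k,t}-\mu_{k+1,t})\big(w_t+\Ind[k\ge j_{s_t}]\big).
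\]
By Fact~\ref{f:ramp}, the right side sums over $k$ to at most $w_t|q_t|+2^{-t}+2^{-j_{s_t}}a_t$. So the quadratic terms total at most
\begin{equation}\label{eq:quad}
\sum_tw_t|q_t|+1+\sum_t2^{-j_{s_t}}a_t+12\sum_k2^{-k}A_k .
\end{equation}
Subtract~\eqref{eq:quad} from~\eqref{eq:linear}, compare with~\eqref{eq:upper}, and use $1\le A_0\le\Phi$.
\end{proof}

\subsubsection{Choosing the capacities}

Let $M_s:=\sum_{t\le T:s_t=s}a_t$ if $j_s<\infty$, and $M_s:=N_s$ otherwise.

\begin{lemma}\label{lem:capacity}
Each of the following bounds holds for some choice of $(\lambda_k)$.
\begin{enumerate}
\item[(i)] $\Phi\lesssim\sum_s\big(\Lambda J_s+\sqrt{M_s\ln\Lambda}\big)$.
\item[(ii)] $\Phi\lesssim|P|\max_sJ_s+\sqrt{|P|M}$, where $M=\sum_sM_s$.
\item[(iii)] If $P=P_d$ and $s^*$ is any leaf, $\Phi\lesssim\sum_s(J_s+\sqrt{M_s})+\Lambda J'+\sqrt{\Lambda M'}$. Here $M'=\sum_{s\ne s^*}M_s$ and $J'=\max_{s\ne s^*}J_s$, with $J'=0$ if $d=0$.
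\end{enumerate}
\end{lemma}

\begin{proof}
If $k>j_s$, every $k$-round in $s$ has $a_t=1$, by Fact~\ref{f:ramp}. So for every leaf,
\begin{equation}\label{eq:NM}
N^k_s\le M_s\quad\text{whenever }2^k>J_s .
\end{equation}
With Fact~\ref{f:sum}, this gives
\begin{equation}\label{eq:leafsum}
\sum_k2^{-k}\min\{N^k_s,\lambda4^k\}\le2\lambda J_s+4\sqrt{\lambda M_s}.
\end{equation}

(i) Take $\lambda_k=\lambda:=\lceil\ln\Lambda\rceil$ for all $k$. Then~\eqref{eq:leafsum} bounds $\sum_k2^{-k}A_k$ as required. Bound $\ell_k$ by Lemma~\ref{lem:code}(i). Its first term is handled by~\eqref{eq:m}. For its second term, \eqref{eq:NM} gives
\[
\sum_k2^k\Lambda\,\Ind[N^k_s\ge\Lambda^24^k]\le2\Lambda J_s+2\sqrt{M_s}.
\]

(ii) Let $\rho=\max_sJ_s\vee\sqrt{M/|P|}$. If $2^k\le\rho$, take $\lambda_k=1$. Then $2^{-k}A_k+2^k\ell_k\lesssim2^k|P|$ by Lemma~\ref{lem:code}(ii). If $2^k>\rho$, take $\lambda_k=\infty$. Then $\ell_k=0$ and $A_k\le M$. Summing the two geometric series proves the claim.

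(iii) Let $\rho=J'\vee\sqrt{M'/\Lambda}$. Take $\lambda_k=1$ if $2^k\le\rho$, and $\lambda_k=\lfloor2M'/4^k\rfloor+1$ otherwise. In the second case,
\[
2M'<\lambda_k4^k\le2M'+4^k\qquad\text{and}\qquad\sum_{s\ne s^*}N^k_s\le M' .
\]
So for every $k$ we have $A_k\le\sum_s\min\{N^k_s,4^k\}+3M'\,\Ind[2^k>\rho]$, and~\eqref{eq:leafsum} gives
\[
\sum_k2^{-k}A_k\lesssim\sum_s(J_s+\sqrt{M_s})+\sqrt{\Lambda M'} .
\]
The levels with $2^k\le\rho$ contribute $\Oh(\Lambda\rho)$ to $\sum_k2^k\ell_k$, by Lemma~\ref{lem:code}(iii). At the other levels, Lemma~\ref{lem:net}(iv) places all landmarks of nets $k$ and $k+1$ in $s^*$. There $\ell_k\le(m_k+m_{k+1})\ln4$ by Lemma~\ref{lem:code}(iv), and~\eqref{eq:m} completes the proof.
\end{proof}

Taking all $j_s=\infty$ gives $a_t=0$, $J_s=0$ and $M_s=N_s$. Lemmas~\ref{lem:master} and~\ref{lem:capacity} then prove Theorem~\ref{thm:main} for $G=\emptyset$, on every sequence.

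\subsection{Exploiting stochasticity}

Now let $G\ne\emptyset$, and let probabilities refer to the data. Set $j_s=\lceil\log_2(12/\gamma_s)\rceil$ for $s\in G$ and $j_s=\infty$ otherwise. For $s\in G$ this gives
\begin{equation}\label{eq:j}
3\cdot2^{-j_s}\le\gamma_s/4,\qquad J_s\le24/\gamma_s .
\end{equation}
Write $\gamma=\gamma_{(1)}$, $L=\ln(2/\delta)$ and $\Sigma_{s,T}=\sum_{t\le T:s_t=s}f^*_sY_t$.

\subsubsection{Concentration}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, for all $T$,
\[
\sum_{t\le T:s_t\in G}a_t\Big(f^*_{s_t}Y_t-\frac{\gamma_{s_t}}2\Big)\ge-\frac L\gamma
\qquad\text{and}\qquad
\sum_{s\in G}(-\Sigma_{s,T})_+\le S\ln2+\frac L\gamma .
\]
\end{lemma}

\begin{proof}
Condition on the past and on $X_t$, with $s_t=s\in G$. This determines $a_t$. For $0\le x\le\gamma_s$, Hoeffding's lemma gives
\[
\EE\,e^{-xf^*_sY_t}\le e^{-x\gamma_s+x^2/2}\le e^{-x\gamma_s/2}.
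\]
Taking $x=\gamma a_t$ shows that the exponential of $-\gamma$ times the first sum is a supermartingale with initial value $1$. By Ville's inequality, it ever exceeds $2/\delta$ with probability at most $\delta/2$.

Taking $x=\gamma_s$ shows that
\[
V_T:=\prod_{s\in G}\big(1+e^{-\gamma_s\Sigma_{s,T}}\big)^{\gamma/\gamma_s}
\]
is a supermartingale too. Indeed, at most one factor changes in a round, and Jensen's inequality applies because its exponent is at most $1$. We have $\ln V_0=\gamma S\ln2$ and $\ln V_T\ge\gamma\sum_{s\in G}(-\Sigma_{s,T})_+$. A second use of Ville's inequality finishes the proof.
\end{proof}

\subsubsection{Assembling the bounds: Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:conc} and fix $T$. Let $f$ equal $f^*$ on $G$, and the best sign in hindsight on every other leaf. Then $R_T(P)=R_T(f)+\sum_{s\in G}(-\Sigma_{s,T})_+$. By Lemmas~\ref{lem:master} and~\ref{lem:conc} and~\eqref{eq:j}, there is a universal $C$ such that, for every choice of $(\lambda_k)$,
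\begin{equation}\label{eq:self}
R_T(P)\le C(\Phi+S)-\frac14\sum_{s\in G}\gamma_sM_s+\frac{2L}\gamma .
\end{equation}
We substitute the three bounds of Lemma~\ref{lem:capacity}, and remove the terms $M_s$ with $s\in G$ by the inequality
\begin{equation}\label{eq:amgm}
x\sqrt y-\alpha y/8\le2x^2/\alpha\qquad(x,y\ge0,\ \alpha>0).
\end{equation}

For~\eqref{eq:main1}, use part (i). The leaves outside $G$ contribute $\Oh(B\sqrt{\ln\Lambda})$. By~\eqref{eq:j} and~\eqref{eq:amgm} with $\alpha=\gamma_s$, each $s\in G$ contributes $\Oh((\Lambda+\ln\Lambda)/\gamma_s)$.

For~\eqref{eq:main2}, use part (ii), and split $\sqrt{|P|M}\le\sqrt{|P|\Nadv}+\sqrt{|P|\sum_{s\in G}M_s}$. Apply~\eqref{eq:amgm} to the last term with $\alpha=\gamma_{(1)}$, and note that $S\le|P|/\gamma_{(1)}$.

For~\eqref{eq:main3}, use part (iii), with $s^*\in G$ a leaf of smallest gap. Then $J'\le24/\gamma_{(2)}$. Half of the negative term in~\eqref{eq:self} reduces the terms $\sqrt{M_s}$, $s\in G$, to $\Oh(S)$ in total. Finally,
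\[
\sqrt{\Lambda M'}\le\sqrt{\Lambda\Nadv}+\sqrt{\Lambda\textstyle\sum_{s\in G\setminus\{s^*\}}M_s}.
\]
The last term is zero if $|G|=1$. Otherwise the other half of the negative term reduces it to $\Oh(\Lambda/\gamma_{(2)})$, by~\eqref{eq:amgm} with $\alpha=\gamma_{(2)}$. \qed

\section{Lower bounds}\label{sec:lower}

Regret is linear in $p_t$, so we may average over any internal randomness of the algorithm and take $p_t$ to be a function of the observed data. If the conditional mean of $Y_t$ on each leaf $s$ is exactly $f^*_s\gamma_s$, then
\begin{equation}\label{eq:pseudo}
\EE R_T(P)\ge\EE R_T(f^*)=\EE\sum_{t=1}^T\gamma_{s_t}\frac{1-f^*_{s_t}p_t}2 ,
\end{equation}
and every summand is nonnegative.

\subsection{The oracle rates}

The following facts are standard. We include the proof for completeness.

\begin{proposition}\label{prop:oracle}
Fix a tree $P$ and any algorithm.
\begin{enumerate}
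\item For every context sequence, some responses give $R_T(P)\ge\sum_s\sqrt{N_s/8}$.
\item Fix gaps $\gamma_s\in(0,1]$ and a context distribution that gives every leaf positive probability. For all sufficiently large $T$, some i.i.d.\ source with these gaps and contexts gives $\EE R_T(P)\ge\frac1{48}\sum_s1/\gamma_s$.
\end{enumerate}
\end{proposition}

\begin{proof}
With independent fair responses, $\EE R_T(P)=\frac12\sum_s\EE|\sum_{t:s_t=s}Y_t|$. Khintchine's inequality gives part 1.

For part 2, draw the signs $f^*_s$ independently and uniformly, and let $n_s=\lceil1/(6\gamma_s^2)\rceil$. Take $T$ so large that each leaf has at least $n_s$ visits with probability at least $1/2$. Condition on the contexts. Before each of the first $n_s$ visits to $s$, the relative entropy between the laws of the observations under the two values of $f^*_s$ is at most $1/2$. This is trivial if $n_s=1$. Otherwise $\gamma_s<1/2$, and each earlier visit contributes $\gamma_s\ln\frac{1+\gamma_s}{1-\gamma_s}\le3\gamma_s^2$. By Pinsker's inequality, the prediction at such a visit differs from $f^*_s$ with probability at least $1/4$. So~\eqref{eq:pseudo}, averaged over the signs, is at least $\sum_s\gamma_sn_s/8$.
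\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $x^a$ be the context whose only $1$ is in coordinate $a$. Under $P_d$, the contexts $x^a$ with $a>d$ share the leaf $0^d$, and those with $a\le d$ lie in distinct other leaves.

\paragraph{Part 1}
Let $j=\lfloor\sqrt{\ln D}\rfloor$ and $K=j^2$, so that $2^K\le D$. Play $K$ phases of $n=\lfloor T/K\rfloor$ rounds, and use the all-zero context in any remaining rounds. All responses are independent fair signs. Let $W_i$ be their sum in phase $i$. Set $\omega_i=1$ if $W_i\ge\sqrt{n\ln j}$ and $\sum_{i'<i}\omega_{i'}<j$, and set $\omega_i=0$ otherwise. Phase $i$ uses the context $x^{a(i)}$, and we compare with order $d$, where
\[
a(i)=\sum_{i'<i}\omega_{i'}2^{K-i'}+2^{K-i},\qquad d=\sum_{i=1}^K\omega_i2^{K-i}.
\]
Thus $a(i)$ depends only on earlier phases, and $a(i)\le d$ exactly when $\omega_i=1$. At most $j$ phases lie outside the leaf $0^d$. Hence $\sum_{s\in P_d}\sqrt{N_s}\le j\sqrt n+\sqrt T\le2\sqrt T$ for every outcome.

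Let $f$ be $-1$ on $0^d$ and $+1$ on the other leaves. Then
\[
R_T(f)=\sum_i\omega_iW_i-\frac12\sum_tY_t(1+p_t),
\]
and the last sum has mean zero. By the central limit theorem, $\PP(W_i\ge\sqrt{n\ln j})$ tends, as $n\to\infty$, to the standard Gaussian tail at $\sqrt{\ln j}$. This tail is $j^{-1/2-o(1)}$, so the probability is at least $1/j$ once $D$, and then $T$, are large. With $V\sim\mathrm{Bin}(j^2,1/j)$,
\[
\EE\sum_i\omega_i\ge\EE\min\{V,j\}=j-\tfrac12\EE|V-j|\ge j-\tfrac12\sqrt j\ge j/2 .
\]
So $\EE R_T(f)\ge\frac j2\sqrt{n\ln j}\ge c_0\sqrt{T\ln\ln D}$, and some outcome attains this bound.

\paragraph{Part 2}
If $\gamma_1\le\gamma_2/\ln D$, apply Proposition~\ref{prop:oracle} to $P_0$. Assume therefore that $\gamma_1>\gamma_2/\ln D$. Let $n=\lfloor(\ln D)/(48\gamma_2^2)\rfloor$, which is at least $1$ for large $D$. It suffices to find a source of the stated form with expected regret at least $\gamma_2n/16$.

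Draw contexts from $x^1,\dots,x^D$, giving $x^a$ probability proportional to $(8n)^a$. We specify sources by their mean responses, for $1\le d\le D$.
\begin{itemize}
\item Under $\PP_0$ the mean is $\gamma_1$ everywhere. This source has order $0$.
\item Under $\PP_d$ the mean is $\gamma_1$ on $0^d$, $-\gamma_2$ on $0^{d-1}1$, and $1$ on the other leaves of $P_d$.
\item Under the auxiliary source $\PP'_d$ the mean is $-\gamma_2$ at $x^d$ and $\gamma_1$ elsewhere.
\end{itemize}
Let $\tau_d$ be the time of the $n$th occurrence of $x^d$. Take $T$ so large that $\PP(\tau_d>T)\le1/8$ for every $d$. Let $E_d$ be the event that $\tau_d\le T$ and the sum of $(1-p_t)/2$ over these $n$ occurrences is at least $n/2$.

By~\eqref{eq:pseudo}, the expected regret $R_{T,0}$ under $\PP_0$ is at least $\frac{\gamma_1n}2\sum_d\PP_0(E_d)$. If this is at least $\gamma_2n/2$, we are done. Otherwise some $d$ satisfies
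\[
\PP_0(E_d)\le\frac{\gamma_2}{\gamma_1D}\le\frac{\ln D}D\le D^{-1/2}.
\]
Consider the data up to time $\min\{\tau_d,T\}$. Bounding the relative entropy of each response by its $\chi^2$-divergence, the chain rule gives
\[
\mathrm{KL}(\PP'_d\,\|\,\PP_0)\le n\frac{(\gamma_1+\gamma_2)^2}{1-\gamma_1^2}\le6n\gamma_2^2\le\frac{\ln D}8 .
\]
By data processing, $\PP'_d(E_d)\cdot\frac12\ln D\le\frac18\ln D+\ln2$. So $\PP'_d(E_d)\le1/2$ for $D\ge256$.

Let $F$ be the event that $\tau_d\le T$ and no $x^a$ with $a<d$ occurs before $\tau_d$. These contexts together have at most $1/(4n)$ times the probability of $x^d$. So $F$ fails with probability at most $1/4+1/8$. The sources $\PP_d$ and $\PP'_d$ differ only at these contexts, which gives
\[
\PP_d(F\setminus E_d)=\PP'_d(F\setminus E_d)\ge1/8 .
\]
On this event, the sum of $(1+p_t)/2$ over the first $n$ occurrences of $x^d$ is at least $n/2$. By~\eqref{eq:pseudo}, the expected regret $R_{T,d}$ under $\PP_d$ is at least $\gamma_2n/16$. \qed

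\section{Algorithmic properties of \alg{ContextTreeChain}}\label{sec:compute}

\begin{proposition}
Round $t$ can be carried out with a number of real arithmetic operations, comparisons and exponentiations that is polynomial in $t$ and $D$.
\end{proposition}

\begin{proof}
The function $H_t$ is piecewise linear on $\mathcal C$. Its breakpoints are among the two corners and the points with $|q|=2^{-i}$, $0\le i\le t$. So it suffices to evaluate it at $\Oh(t)$ points.

Only levels with $4^k<t$ matter. All values $\lambda\ge t$ give empty nets, and likewise for $\lambda'$. All finite values of $\theta$ or $g$ from $D+2$ on act alike. All labels with $j>t$ act like $j=\infty$ through round $t$. The tails of $\nu$ are explicit, so each draw has polynomially many distinct cases with known probabilities. Each net can be built from the stored history in polynomial time.

Fix $k,\lambda,\lambda',\theta$ with a nonempty merged list. The set $I$ of children cut by a head $r$ has the form $\{z:b_z<b\}$, so it takes at most $D+2$ values. The probability $\pi_r(I)$ of each is found by replaying the rules of Definition~\ref{def:critic}. Given $I$, the cluster $c$ of $r$ consists of $r$, its kept children and all their descendants. The weight $Z_{t-1}$ is a product over clusters of factors $Z(c,u)$, and the bet $h_t$ is a sum of terms $h(c,u)$, each depending only on a cluster and its label $u$. With $\pi(u)$ the probability of the label, define
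\[
F_r(\alpha)=\sum_{u,I}\pi(u)\,\pi_r(I)\,Z(c,u)\big(1+\alpha h(c,u)\big)\prod_{z\in I}F_z(\alpha).
\]
Compute these polynomials modulo $\alpha^2$, from the last entry to the first. Different heads make independent choices, so at the first entry the two coefficients are the conditional expectations of $Z_{t-1}$ and $Z_{t-1}h_t$. Averaging over $\lambda,\lambda',\theta$ gives the $k$th term of $H_t$.
\end{proof}

\section{Supplementary algebra}

\begin{fact}\label{f:ramp}
Fix $t\ge1$ and $|q|\le1$, and write $\mu_k=\mu_{k,t}(q)$. Then $1=\mu_0\ge\mu_1\ge\dots$. If $\mu_k>0$, then $|q|<2^{1-k}$ and $\mu_i=1$ for all $i<k$. Moreover,
\[
\sum_{k\ge0}2^{-k}(\mu_k-\mu_{k+1})=|q|\vee2^{-t}.
\]
\end{fact}

\begin{proof}
The first claims follow from the definition. If $|q|\le2^{-t}$, only $k=t$ contributes to the sum, and it contributes $2^{-t}$. Otherwise $2^{-i-1}<|q|\le2^{-i}$ for some $i<t$. Then $\mu_i=1$, $\mu_{i+1}=2-2^{i+1}|q|$ and $\mu_{i+2}=0$, so the sum is $2^{-i}-2^{-i-1}\mu_{i+1}=|q|$.
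\end{proof}

\begin{fact}\label{f:sum}
For $M\ge0$ and $\lambda>0$, we have $\sum_{k\ge0}2^{-k}\min\{M,\lambda4^k\}\le4\sqrt{\lambda M}$.
\end{fact}

\begin{proof}
The terms with $2^k\le\sqrt{M/\lambda}$ form a geometric series with sum at most $2\sqrt{\lambda M}$. So do the remaining terms.
\end{proof}

\end{document}
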